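\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Proof by Random Marking of the Partial Extraction Bound
for Invertible Bloom Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible Bloom filter (IBF) stores a set by hashing each element to a few
cells. When the filter is overloaded, it may return only some of its elements.
Kubjas and Skachek bounded the probability that it returns less than a given
fraction of them. Their model has $h$ subfilters of equal size, independent
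uniform hashing, and error-free recognition of the cells that hold one element.
In this note, the same bound is given a shorter, self-contained proof, in the
same model and for all values of the parameters. The enumeration of overlapping
sets in the original proof is replaced by one expectation over a randomly marked
set of elements. The argument also yields a form of the bound without
recursions, in which $h$ appears only as an exponent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

In set reconciliation, two parties hold nearly equal sets and wish to learn
their union with little communication. \emph{Invertible Bloom filters (IBFs)}
are a standard tool for this task~\cite{GM,EGUV}: the parties form a filter that
holds the symmetric difference, and then extract its elements. If the filter is
too small, the extraction stops early.

Goodrich and Mitzenmacher~\cite{GM} gave asymptotic thresholds for full
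extraction. Yugawa and Wadayama~\cite{YW} bounded its failure probability at
finite lengths by means of \emph{state matrices}. Kubjas and Skachek~\cite{KS}
observed that a partial extraction also makes progress in a multi-round
protocol. Their main result~\cite[Theorem~2]{KS} bounds the probability of
missing a prescribed extraction rate when the state matrix is uniformly
distributed. Later papers address other questions, such as worst-case
guarantees~\cite{BMERY} and constructions with limited randomness~\cite{FLOS}.
We know of no earlier proof of this result besides the one in~\cite{KS}.

That proof is elementary. Its main difficulty is that an element can be alone in
its cell in several subfilters at once. It therefore enumerates the ways to
cover a given set of elements by $h$ overlapping subsets of given sizes, one for
each subfilter.

In this note, we prove the same theorem without that enumeration. We mark each
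element with probability $t$, and ask whether all the immediately extractable
elements are marked. For fixed marks, this is a separate condition on each
subfilter, so the overlaps play no role. For a fixed filter with $e$ such
elements, it holds with probability $t^e$. Comparing the two descriptions gives
the required distribution.

Reading a generating function in this way is van Dantzig's \emph{method of
collective marks}~\cite{vD,Run}. Testing a union of random sets by containment,
and expanding a product of binomial coefficients in a Newton series, are
familiar from the \emph{committee problem}; see~\cite[Sections~2.2--2.3]{Burns}
for an account of the work of Mantel and Pasternack, Sprott, and Berg. Our
contribution is the use of these classical tools for the bound in~\cite{KS}.

Section~\ref{sec:IBF} fixes the model, and Section~\ref{sec:partial} contains
the whole proof. Section~\ref{sec:numerical} derives the form without recursions
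and gives an example. Section~\ref{sec:conclusions} concludes.

\subsection{Notations}

We write $\nn=\{0,1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. For
$\bb=(b_1,\ldots,b_h)\in\nn^h$, the sum of the entries is $\xi(\bb)$ and the
largest entry is $\max\bb$. For $e\in\nn$, we regard
$\binom{x}{e}=x(x-1)\cdots(x-e+1)/e!$ as a polynomial of degree $e$ in $x$.
Empty sums equal $0$, and $0^0=1$.

\section{Invertible Bloom Filters}
\label{sec:IBF}

Let $n,h,f$ be positive integers. An IBF consists of $h$ subfilters with $n$
cells each ($n$ is called $N_H$ in~\cite{KS}). It stores $f$ elements. The
$i$-th hash function assigns to each element one cell of the $i$-th subfilter.
A cell records the number of its elements, their sum, and the sum of their
checksums.

A cell that holds exactly one element reveals that element. The extraction
procedure finds such a cell, outputs the element, and removes it from all $h$ of
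its cells. This step is repeated, in any order, until no such cell remains.

As in the analysis in~\cite{KS}, we assume that the $hf$ cell assignments are
independent and uniform, and that the cells holding one element are recognized
without error.

\section{Partial Extraction}
\label{sec:partial}

\subsection{Problem statement}

Let $Y$ be the number of elements that the procedure outputs. The ratio $Y/f$ is
the \emph{extraction rate}. Given a target rate $R\in[0,1]$, we seek an upper
bound on the failure probability $\Pr(Y<Rf)$.

\subsection{State matrices and the expression in the bound}

A \emph{block} is a binary matrix with exactly one $1$ in every column. Each
subfilter is described by an $n\times f$ block, whose rows are the cells and
whose columns are the elements. The \emph{state matrix} $\F$ is the stack of
these $h$ blocks. In our model, all $n^{hf}$ state matrices are equally likely.

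A \emph{pivot} is a $1$ that is alone in its row, and a \emph{pivot column} is a
column that contains a pivot. Let $\cP(\F)\subseteq[f]$ be the set of pivot
columns of $\F$ before the extraction begins. In these terms, the procedure
deletes pivot columns from the current matrix, one at a time, until none is
left.

A block without pivots is a \emph{stopping matrix}~\cite{YW}, and $z(m,r)$
denotes the number of $m\times r$ stopping matrices. In particular, $z(m,0)=1$,
and $z(0,r)=0$ for $r\ge1$. Put
\begin{equation}
w(b)=\binom{n}{b}\,b!\;z(n-b,f-b)\qquad\text{for }0\le b\le\min(n,f),
\label{eq:w}
\end{equation}
and $w(b)=0$ for larger $b$. For $e\in\nn$ and $\bb\in\nn^h$, define
\begin{align}
\Psi(e,\bb)&=\prod_{i\in[h]}\binom{e}{b_i}
   -\sum_{j=0}^{e-1}\binom{e}{j}\Psi(j,\bb),
\label{eq:psi}\\
\theta(e)&=\sum_{\bb\,:\;\max\bb\,\le\,e\,\le\,\xi(\bb)}
   \Psi(e,\bb)\prod_{i\in[h]}w(b_i),
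\qquad\quad
\Theta(e)=\binom{f}{e}\theta(e).
\label{eq:theta}
\end{align}
By~\eqref{eq:psi}, $\Psi(0,\bb)$ is $1$ for the zero vector and $0$ otherwise.
Thus $\Theta(e)$ is exactly the quantity $\Theta(N_H,f,h,e)$
of~\cite[Equations~(7)--(8)]{KS}.

\subsection{Counting argument}

The proof uses a single polynomial,
\begin{equation}
g(x)=\sum_{b\ge0}w(b)\binom{x}{b}.
\label{eq:g}
\end{equation}

\begin{lemma}
\label{lem:count}
For every $\cC\subseteq[f]$, exactly $g(|\cC|)^h$ state matrices satisfy
$\cP(\F)\subseteq\cC$.
\end{lemma}

\begin{proof}
To build a block whose pivot columns are exactly $b$ given columns, assign
distinct rows to these columns, and fill the remaining rows and columns with a
stopping matrix. There are $w(b)$ ways to do so. Hence $g(|\cC|)$ blocks have
all their pivot columns in $\cC$. The condition $\cP(\F)\subseteq\cC$ says that
each of the $h$ blocks is of this kind.
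\end{proof}

The second lemma only translates the notation~\eqref{eq:psi}--\eqref{eq:theta}.

\begin{lemma}
\label{lem:expand}
We have $g(x)^h=\sum_{e\ge0}\theta(e)\binom{x}{e}$.
\end{lemma}

\begin{proof}
The polynomial $\prod_i\binom{x}{b_i}$ has degree $\xi(\bb)$, so it can be
written as $\sum_{e=0}^{\xi(\bb)}c_e\binom{x}{e}$. Substituting $x=e$ shows that
the $c_e$ obey the recursion~\eqref{eq:psi}, so $c_e=\Psi(e,\bb)$. For all
$e<\max\bb$ the product in~\eqref{eq:psi} is zero, so the recursion gives
$c_e=0$. Therefore
\[
\prod_{i\in[h]}\binom{x}{b_i}
=\sum_{e=\max\bb}^{\xi(\bb)}\Psi(e,\bb)\binom{x}{e}.
\]
Multiply by $\prod_i w(b_i)$ and sum over $\bb\in\nn^h$; only finitely many
terms are nonzero.
\end{proof}

\subsection{Failure probability of partial extraction}

\begin{theorem}[{Kubjas and Skachek~\cite[Theorem~2]{KS}}]
\label{thm:main}
Let $n,h,f\ge1$ and $R\in[0,1]$. If the state matrix is uniformly distributed,
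then
\begin{equation}
\Pr(Y<Rf)\;\le\;1-\sum_{e=\lceil Rf\rceil}^{f}\frac{\Theta(e)}{n^{hf}}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Mark each column independently with probability $t\in[0,1]$, and let $\cM$ be
the set of marked columns. A fixed set $\cD\subseteq[f]$ lies in $\cM$ with
probability $t^{|\cD|}$. Hence, summing over all state matrices,
\begin{equation}
\sum_{\F}t^{|\cP(\F)|}
\;=\;\E\big[g(|\cM|)^h\big]
\;=\;\sum_{e\ge0}\theta(e)\,\E\binom{|\cM|}{e}
\;=\;\sum_{e=0}^{f}\theta(e)\binom{f}{e}t^e.
\label{eq:chain}
\end{equation}
The first equality counts the matrices with $\cP(\F)\subseteq\cM$ by
Lemma~\ref{lem:count}, the second is Lemma~\ref{lem:expand}, and the third
counts the $e$-subsets of $[f]$ that lie in $\cM$. Comparing the coefficients of
$t^e$, we obtain
\begin{equation}
\Pr\big(|\cP(\F)|=e\big)=\Theta(e)/n^{hf}.
\label{eq:law}
\end{equation}
So the right-hand side of~\eqref{eq:main} equals $\Pr(|\cP(\F)|<Rf)$. A pivot
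remains a pivot until its own column is deleted. Thus every column in $\cP(\F)$
is extracted, and $Y\ge|\cP(\F)|$.
\end{proof}

\subsection{Comparison with the original proof}

Two observations are shared with the earlier work, and both are proved above.
One is the count $w(b)$ for a single block, which appears in the proof
of~\cite[Theorem~1]{YW} and in~\cite[Lemma~1]{KS}. The other is the inequality
$Y\ge|\cP(\F)|$, which underlies~\cite{KS}.

The difference lies in the passage from one block to $h$ blocks.
In~\cite[Lemma~2]{KS}, one fixes the union of the $h$ sets of pivot columns,
sorts the matrices by the sizes of these sets, and counts the covers of the
union by subtracting the covers of its proper subsets. Here this passage
consists of raising a number to the $h$-th power. No covers are counted, $\Psi$
needs no combinatorial meaning, and $h=1$ is not a separate case. The vectors
$\bb$ and the function $\Psi$ are needed only to match the expression
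in~\cite{KS}. The next section obtains the same bound without them.

\section{Numerical Evaluation}
\label{sec:numerical}

The sum in~\eqref{eq:theta} runs over up to $(e+1)^h$ vectors. The marking
argument gives an equal expression that is shorter to evaluate.

\begin{corollary}
\label{cor:closed}
In the setting of Theorem~\ref{thm:main}, let $R>0$ and $y=\lceil Rf\rceil$.
Then
\begin{equation}
\Pr(Y<Rf)\;\le\;\sum_{k=0}^{y-1}(-1)^{y-1-k}\binom{f}{k}\binom{f-k-1}{y-1-k}
\left(\frac{g(k)}{n^f}\right)^{h},
\label{eq:closed}
\end{equation}
and the right-hand sides of~\eqref{eq:main} and~\eqref{eq:closed} are equal.
Moreover, for integers $0\le k\le f$,
\begin{equation}
g(k)=\sum_{j=0}^{\min(n,f-k)}(-1)^j\binom{f-k}{j}\binom{n}{j}\,j!\,(n-j)^{f-j}.
\label{eq:gk}
\end{equation}
\end{corollary}

\begin{proof}
Since $|\cM|$ has a binomial distribution, the first equality
in~\eqref{eq:chain} reads
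\begin{equation}
\sum_{\F}t^{|\cP(\F)|}=\sum_{k=0}^{f}\binom{f}{k}g(k)^h\,t^k(1-t)^{f-k}.
\label{eq:pgf}
\end{equation}
Divide by $n^{hf}(1-t)$ and take the coefficient of $t^{y-1}$ in the resulting
power series. On the right we get the sum in~\eqref{eq:closed}. On the left we
get $\Pr(|\cP(\F)|<y)$, which is at least $\Pr(Y<Rf)$. By~\eqref{eq:law}, it
also equals the right-hand side of~\eqref{eq:main}.

By the proof of Lemma~\ref{lem:count}, $g(k)$ counts the blocks that have no
pivot in $f-k$ given columns. For $j\le n$, any $j$ given columns are all pivot
columns in exactly $\binom{n}{j}j!\,(n-j)^{f-j}$ blocks. Inclusion--exclusion
now gives~\eqref{eq:gk}.
\end{proof}

The case $k=0$ of~\eqref{eq:gk} is the known formula for the strong birthday
problem~\cite{DG,Tri}. By Corollary~\ref{cor:closed}, the bound can be evaluated
with $O(f^2)$ arithmetic operations and at most $f$ exponentiations to the power
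$h$. Neither $\Psi$ nor $z$ has to be tabulated.

For example, take $n=f=3$. Then $w(0),\ldots,w(3)$ are $3,6,0,6$, and
$g(0),\ldots,g(3)$ are $3,9,15,27$. For $h=2$, the polynomial~\eqref{eq:pgf} is
\[
9(1-t)^3+243\,t(1-t)^2+675\,t^2(1-t)+729\,t^3
=9+216\,t+216\,t^2+288\,t^3.
\]
Its coefficients agree with the values $\Theta(0),\ldots,\Theta(3)$ computed
from~\eqref{eq:theta}.

\medskip
{\bf Remark:} Equation~\eqref{eq:law} gives the distribution of $|\cP(\F)|$,
which in general differs from that of $Y$. In the example, the $216$ matrices
with two pivot columns all have $Y=3$, because a single remaining column is
always extracted.

\section{Conclusions}
\label{sec:conclusions}

We reproved the partial extraction bound of Kubjas and Skachek for uniformly
distributed state matrices, with no restriction on the subfilter size, the
number of hash functions, the number of elements or the target rate. The proof
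consists of a count in one block, a polynomial identity, and one expectation
over random marks. It also gives the equal expression~\eqref{eq:closed}, in
which the number of hash functions enters only as an exponent.

\end{document}
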